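# A DIRECT VARIATIONAL ANALYSIS OF THE SPECTRAL ABSCISSA

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Burke and Overton determined the regular subgradients of the spectral abscissa at every complex square matrix, and showed that this function is subdifferentially regular exactly where all active eigenvalues are nonderogatory. We give a short, self-contained proof of both results. The necessary conditions are read off from a Schur form, in a version that passes to limits by compactness. Sufficiency follows by differentiating the trace of a single matrix polynomial. Neither the variational theory of polynomial roots nor Arnold's normal form is needed. We also recover Burke and Overton's description of all subgradients and horizon subgradients when the active eigenvalues are semisimple.

## 1. INTRODUCTION

We work in the space $\mathbf M^n$ of complex matrices of order $n$, with inner product $\langle Y,Z\rangle=\operatorname{Re}\operatorname{tr}Y^*Z$ and the associated norm. Given $X\in\mathbf M^n$, write $\mu_1,\dots,\mu_p$ for its distinct eigenvalues, $m_j$ for their multiplicities, and $V_j=\operatorname{Null}(X-\mu_jI)^n$ for the generalized eigenspaces. The *spectral abscissa* is the continuous function
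$$\alpha(X)=\max_j\operatorname{Re}\mu_j .$$
The eigenvalue $\mu_j$, or the index $j$, is *active* if it attains this maximum. An eigenvalue is *nonderogatory* if it has a single Jordan block, and *semisimple* if all its Jordan blocks have order one.

Although $\alpha$ is not locally Lipschitz when $n\ge2$, Burke and Overton [BO01a] found a formula for its regular subgradients and proved that it is subdifferentially regular at $X$ if and only if every active eigenvalue of $X$ is nonderogatory. Their proof has two substantial ingredients. Sufficiency in the formula is deduced, through the characteristic polynomial, from a separate theorem on the subderivative of the abscissa of a polynomial [BO01b]. The passage to limits of regular subgradients uses Arnold's normal form [Arn71] and a continuity theorem for Schur factorizations near a Jordan block.

The polynomial theorem originally rested on a technique of Levantovskii [Lev80]. Burke, Lewis and Overton [BLO04] simplified it by means of the Gauss–Lucas theorem, and Burke and Eaton [BE12] simplified and extended it further. The work closest to ours is [BE15], which obtains the matrix results for a wider class of spectral max functions by combining the polynomial theory with Arnold's form and a nonsmooth chain rule.

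Here we treat only the spectral abscissa, and dispense with both ingredients. Two observations make this possible. First, the delicate sign condition on subgradients can be written as an inequality between two entries of Schur forms. This inequality holds whether or not the eigenvalues involved coincide, so it survives limits. Second, the adjoints of a dense set of the candidate subgradients have the form $G'(X)$, where $G$ is a polynomial that locally preserves the left half-plane at the active eigenvalues. The required estimate then comes from the smooth function $\operatorname{tr}G(\cdot)$, with no need to find out how a multiple eigenvalue splits.

Our terminology is that of [RW98, Chap. 8]. A matrix $Y$ is a *regular subgradient*, $Y\in\hat\partial\alpha(X)$, if
$$\alpha(X+Z)\ge\alpha(X)+\langle Y,Z\rangle+o(\|Z\|).\tag{1.1}$$
The set $\hat\partial\alpha(X)$ is closed and convex [RW98, Theorem 8.6]. Now consider sequences
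$$X_i\to X,\qquad Y_i\in\hat\partial\alpha(X_i),\qquad s_iY_i\to Y.\tag{1.2}$$
The limits $Y$ obtained with $s_i=1$ are the *subgradients*, and form $\partial\alpha(X)$. Those obtained with $0\le s_i\to0$, together with $Y=0$, are the *horizon subgradients*, and form $\partial^\infty\alpha(X)$. We shall see that $\hat\partial\alpha(X)$ is never empty. Its *horizon cone* $\hat\partial\alpha(X)^\infty$ consists of those $Y$ for which $\tilde Y+tY\in\hat\partial\alpha(X)$ whenever $\tilde Y\in\hat\partial\alpha(X)$ and $t\ge0$. Taking $X_i=X$ in (1.2) shows that
$$\hat\partial\alpha(X)\subseteq\partial\alpha(X),\qquad \hat\partial\alpha(X)^\infty\subseteq\partial^\infty\alpha(X),\tag{1.3}$$
and $\alpha$ is *subdifferentially regular* at $X$ if both inclusions are equalities.

The results are expressed through one cone. Let $\mathcal K(X)$ be the set of matrices $Y$ for which there are polynomials $g_1,\dots,g_p$ such that
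$$Y^*=g_j(X)\ \text{ on }V_j,\qquad j=1,\dots,p,\tag{1.4}$$
where $g_j=0$ for inactive $j$, and
$$g_j(\mu_j)\ge0,\qquad\operatorname{Re}g_j'(\mu_j)\ge0\qquad\text{for active }j.\tag{1.5}$$
Throughout, a complex number said to be nonnegative is in particular real. Since the $g_j$ may be taken to have degree less than $n$, the set $\mathcal K(X)$ is a linear image of a polyhedral cone, and so is a closed convex cone. On it, $\operatorname{tr}Y=\sum_jm_jg_j(\mu_j)$.

To compare with [BO01a], let $P^{-1}XP=\operatorname{Diag}(\mu_jI+N_j)$ be a Jordan form. Then (1.4) reads
$$P^*YP^{-*}=\operatorname{Diag}(W_j),\qquad W_j=\sum_{\ell\ge1}\theta^{(j)}_\ell(N_j^*)^{\ell-1},$$
where $\theta_\ell^{(j)}$ is the conjugate of the coefficient of $(\zeta-\mu_j)^{\ell-1}$ in $g_j$. Condition (1.5) becomes $\theta_1^{(j)}\ge0$ and $\operatorname{Re}\theta_2^{(j)}\ge0$, the latter being no restriction when $N_j=0$. Thus Theorems 4.2, 5.1 and 5.2 below are Theorems 7.3 (with Corollary 7.5), 8.3 and 8.4 of [BO01a], in the numbering of its preprint.

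The linear algebra we assume is the Jordan form, the Schur form with any prescribed order of the eigenvalues, and the continuity of eigenvalues [HJ85]. We also use Hermite interpolation.

## 2. SUBGRADIENTS IN A SCHUR BASIS

We begin by testing a regular subgradient against perturbations that do not increase $\alpha$. Such tests are the method of [BO01a], where the use of similarity orbits is adapted from Lewis [Lew99]. The perturbation in part (d) below is also taken from [BO01a], but we apply it to arbitrary diagonal entries, with no eigenvalue expansion.

**Lemma 2.1.** *Let $Y\in\hat\partial\alpha(X)$, let $U$ be any unitary matrix for which $R=U^*XU$ is upper triangular, and put $S=U^*Y^*U$. Then the following hold, with $\tau=1$:*

(a) *$S$ commutes with $R$ and is upper triangular;*

(b) *the diagonal entries of $S$ are nonnegative and sum to $\tau$;*

(c) *if $r_{11},\dots,r_{kk}$ are all inactive, the first $k$ columns of $S$ vanish;*

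(d) *if $n\ge2$, then $\operatorname{Re}(\overline{r_{12}}\,s_{12})\ge0$.*

*Proof.* We have $S^*\in\hat\partial\alpha(R)$. Hence, by (1.1),
$$\operatorname{Re}\operatorname{tr}SZ\le0\tag{2.1}$$
whenever some curve $R(t)=R+tZ+o(t)$ satisfies $\alpha(R(t))\le\alpha(R)$ for small $t>0$. If this is so for every $Z$ in a complex subspace, then $\operatorname{tr}SZ=0$ on that subspace. Let $E_{k\ell}$ denote the matrix units.

(a) The spectrum is constant along $e^{tM}Re^{-tM}$. So $\operatorname{tr}(RS-SR)M=\operatorname{tr}S(MR-RM)=0$ for all $M$, and $RS=SR$. The spectrum is also constant along $R+tZ$ when $Z$ is strictly upper triangular, so $s_{\ell k}=0$ for $\ell>k$.

(b) Taking $Z=cE_{kk}$ with $\operatorname{Re}c\le0$ in (2.1) gives $s_{kk}\ge0$. Since $\alpha(R+tI)=\alpha(R)+t$ for all real $t$, (1.1) gives $\operatorname{tr}S=1$.

(c) Small changes to the leading $k\times k$ block of $R$ do not change $\alpha$. The leading block of $S$ is therefore zero, and (a) applies.

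(d) Take $Z=-\overline{r_{12}}E_{21}$. Apart from $r_{33},\dots,r_{nn}$, the eigenvalues of $R+tZ$ are the roots of
$$(\zeta-r_{11})(\zeta-r_{22})=-t|r_{12}|^2 .$$
If $\operatorname{Re}\zeta>\alpha(R)$, both factors on the left lie in the open right half-plane, so their product is not in $(-\infty,0]$. Thus $\alpha(R+tZ)\le\alpha(R)$ for $t>0$, and (2.1) is the assertion. QED

These conditions pass to limits by compactness of the unitary group, a device used in [BO01a, Theorem 3.1] for the diagonal entries.

**Lemma 2.2.** *Let $Y$ be a subgradient or a horizon subgradient of $\alpha$ at $X$, and set $\tau=1$ or $\tau=0$ respectively. List the eigenvalues of $X$, with multiplicity, in any order $\lambda_1,\dots,\lambda_n$. Then there is a unitary $U$ such that $R=U^*XU$ is upper triangular with this diagonal, and $S=U^*Y^*U$ satisfies* (a)–(d).

*Proof.* The case $Y=0$, $\tau=0$ is trivial. Otherwise take sequences as in (1.2), so that $s_i\to\tau$. Choose Schur forms $R_i=U_i^*X_iU_i$ whose diagonals converge to $(\lambda_1,\dots,\lambda_n)$, and pass to a subsequence with $U_i\to U$. Then $R_i\to R$ and $s_iU_i^*Y_i^*U_i\to S$. Apply Lemma 2.1 at $X_i$, multiply by $s_i$, and take limits. For (c), note that if $\lambda_1,\dots,\lambda_k$ are inactive for $X$, then the first $k$ diagonal entries of $R_i$ are inactive for $X_i$ when $i$ is large. QED

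**Corollary 2.3.** *With $Y$ and $\tau$ as in Lemma 2.2, the matrix $Y^*$ commutes with $X$, vanishes on $V_j$ for every inactive $j$, and has nonnegative eigenvalues whose sum is $\tau$.*

*Proof.* Use (a) and (b). For inactive $j$, list the $m_j$ copies of $\mu_j$ first. The first $m_j$ columns of $U$ then span $V_j$, and (c) applies. QED

## 3. NECESSARY CONDITIONS FROM JORDAN CHAINS

One argument now handles both regular subgradients and the nonderogatory case. Its first step reproves a fact due to Brickman and Fillmore [BF67]: a matrix that commutes with $X$ and preserves all $X$-invariant subspaces is a polynomial in $X$.

**Theorem 3.1.** *Let $Y$ be a subgradient or horizon subgradient of $\alpha$ at $X$. Then $Y\in\mathcal K(X)$ in each of the following cases:*

(i) *$Y$ is a regular subgradient;*

(ii) *all active eigenvalues of $X$ are nonderogatory.*

*Proof.* By Corollary 2.3, we may take $g_j=0$ for inactive $j$, and $Y^*$ maps each $V_j$ into itself. Fix an active eigenvalue $\mu=\mu_j$. For $v\in V_j$, let $C(v)$ be the space of all vectors $h(X)v$, with $h$ a polynomial. The Jordan form gives
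$$V_j=C(v_1)\oplus\dots\oplus C(v_q).$$
Let $v_1$ generate a longest chain, so that $h(X)v_1=0$ implies $h(X)=0$ on $V_j$.

In case (i), $Y^*v\in C(v)$ for every $v\in V_j$. Indeed, the invariant subspace $C(v)$ is spanned by the leading columns of some unitary matrix that triangularizes $X$, and Lemma 2.1(a) applies. In case (ii), $q=1$ and $Y^*v_1\in V_j=C(v_1)$. In either case $Y^*v_1=g(X)v_1$ for some polynomial $g$. Put $B=Y^*-g(X)$, so that $Bv_1=0$. If $2\le k\le q$, we are in case (i), and for some polynomial $h$,
$$Bv_k=B(v_1+v_k)=h(X)v_1+h(X)v_k .$$
The left side lies in $C(v_k)$, so $h(X)v_1=0$. Hence $h(X)v_k=0$ and $Bv_k=0$. As $B$ commutes with $X$, it vanishes on $V_j$. This proves (1.4), with $g_j=g$.

We turn to (1.5). The number $g(\mu)$ is an eigenvalue of $Y^*$, so it is nonnegative. If $\mu$ is semisimple, we may replace $g$ by the constant $g(\mu)$, and we are done. Otherwise there is a Schur form satisfying (d) with
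$$r_{11}=r_{22}=\mu,\qquad r_{12}\ne0.$$
In case (i), use Lemma 2.1, choosing the first two columns of $U$ to span a Jordan chain of length two for $\mu$. In case (ii), use Lemma 2.2 with $\lambda_1=\lambda_2=\mu$; here $r_{12}=0$ would give two independent eigenvectors for $\mu$. In both cases the first two columns of $U$ lie in $V_j$, so the leading $2\times2$ block of $S$ is
$$g\left(\begin{bmatrix}\mu&r_{12}\\0&\mu\end{bmatrix}\right)=\begin{bmatrix}g(\mu)&g'(\mu)r_{12}\\0&g(\mu)\end{bmatrix}.$$
Now (d) says that $|r_{12}|^2\operatorname{Re}g'(\mu)\ge0$. QED

## 4. A TRACE INEQUALITY AND THE REGULAR SUBGRADIENTS

The next lemma takes the place of the polynomial theory. It may be viewed as a dual form of the first-order conditions on stable perturbations found in [Lev80, BO92].

**Lemma 4.1.** *Suppose that $\alpha(X)=0$, and that $Y\in\mathcal K(X)$ is given by polynomials for which all inequalities in* (1.5) *are strict. Then there is a constant $c$ such that*
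$$\langle Y,D\rangle\le c\|D\|^2\tag{4.1}$$
*for all sufficiently small $D$ with $\alpha(X+D)\le0$.*

*Proof.* By Hermite interpolation, choose a polynomial $G$ such that, for every $j$,
$$G(\mu_j)=0\qquad\text{and}\qquad(\zeta-\mu_j)^{2n}\ \text{ divides }\ G'-g_j .$$
Then $G'(X)=Y^*$ and $\operatorname{tr}G(X)=0$. Since $\operatorname{tr}(X+D)^k=\operatorname{tr}X^k+k\operatorname{tr}X^{k-1}D+O(\|D\|^2)$, we obtain
$$\langle Y,D\rangle=\operatorname{Re}\operatorname{tr}G(X+D)+O(\|D\|^2)=\sum_\nu\operatorname{Re}G(\nu)+O(\|D\|^2),\tag{4.2}$$
where $\nu$ runs over the eigenvalues of $X+D$, with multiplicity. Consider one such $\nu$, and let $\mu_j$ be the nearest eigenvalue of $X$. Then $\operatorname{Re}\nu\le0$, and
$$|\nu-\mu_j|^n\le|\det(\nu I-X)|=|\det(\nu I-X)-\det(\nu I-X-D)|=O(\|D\|).$$

If $j$ is inactive, $G$ vanishes to order at least $2n$ at $\mu_j$, so $G(\nu)=O(\|D\|^2)$.

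If $j$ is active, then $\mu_j$ is on the imaginary axis, $G'(\mu_j)>0$, and $\operatorname{Re}G''(\mu_j)>0$. For small real $y$, therefore,
$$\operatorname{Re}G(\mu_j+\sqrt{-1}\,y)=-\tfrac12y^2\operatorname{Re}G''(\mu_j)+O(|y|^3)\le0 .$$
Moreover, the derivative of $\operatorname{Re}G$ in the real direction is $\operatorname{Re}G'$, which is positive near $\mu_j$. So $\operatorname{Re}G\le0$ at all points near $\mu_j$ that lie on or to the left of the imaginary axis. In particular, $\operatorname{Re}G(\nu)\le0$ when $D$ is small.

Substituting these bounds into (4.2) gives (4.1). QED

**Theorem 4.2.** *For every $X\in\mathbf M^n$, the set $\hat\partial\alpha(X)$ is nonempty, and*
$$\hat\partial\alpha(X)=\{Y\in\mathcal K(X):\operatorname{tr}Y=1\},\qquad\hat\partial\alpha(X)^\infty=\{Y\in\mathcal K(X):\operatorname{tr}Y=0\}.$$

*Proof.* Regular subgradients lie in $\mathcal K(X)$ and have trace one, by Theorem 3.1(i) and Lemma 2.1(b).

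Conversely, let $Y\in\mathcal K(X)$ have trace one. Subtracting $\alpha(X)I$ from $X$, we may assume that $\alpha(X)=0$. We may also assume that the inequalities (1.5) are strict. To see this, add $\delta(1+\zeta-\mu_j)$ to each active $g_j$, rescale to trace one, let $\delta\downarrow0$, and recall that $\hat\partial\alpha(X)$ is closed.

Fix $\epsilon>0$. For $Z\ne0$, put
$$t=\langle Y,Z\rangle-\epsilon\|Z\|,\qquad D=Z-tI.$$
Then $\langle Y,D\rangle=\epsilon\|Z\|$, while $\|D\|=O(\|Z\|)$. So (4.1) fails for all sufficiently small $Z$, and Lemma 4.1 forces $\alpha(X+D)>0$. That is,
$$\alpha(X+Z)>\langle Y,Z\rangle-\epsilon\|Z\|.$$
As $\epsilon$ was arbitrary, (1.1) holds, and the first formula is proved.

Taking $g_j=1/m_j$ for one active $j$, and all other polynomials zero, gives a regular subgradient. The second formula follows from the first because $\mathcal K(X)$ is a closed convex cone. QED

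## 5. REGULARITY AND THE SEMISIMPLE CASE

We can now prove the main theorem. The construction in the second half of the proof is that of [BO01a].

**Theorem 5.1.** *Let $X\in\mathbf M^n$. Then $\alpha$ is subdifferentially regular at $X$ precisely when every active eigenvalue of $X$ is nonderogatory.*

*Proof.* Suppose that every active eigenvalue is nonderogatory. By Theorem 3.1(ii) and Corollary 2.3, subgradients and horizon subgradients lie in $\mathcal K(X)$, with trace one and zero respectively. By Theorem 4.2, both inclusions in (1.3) are equalities.

Suppose instead that an active eigenvalue $\mu_j$ has at least two Jordan blocks. In a Jordan basis for $X$, let $\Pi$ be the projection onto the coordinates of one of these blocks, and put $Y=\Pi^*/\operatorname{rank}\Pi$. For $t>0$, the only active eigenvalue of $X+t\Pi$ is $\mu_j+t$. Its generalized eigenspace is the range of $\Pi$, and $\Pi$ annihilates the other generalized eigenspaces. Theorem 4.2 gives $Y\in\hat\partial\alpha(X+t\Pi)$, and letting $t\downarrow0$ gives $Y\in\partial\alpha(X)$. But $Y^*$ has two distinct eigenvalues on $V_j$, whereas a polynomial in $X$ has only one. So (1.4) fails, and $Y\notin\hat\partial\alpha(X)$. QED

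The cone $\mathcal K$ also gives a quick treatment of semisimple eigenvalues.

**Theorem 5.2.** *Suppose that all active eigenvalues of $X$ are semisimple. Then $Y$ is a subgradient (respectively, a horizon subgradient) of $\alpha$ at $X$ if and only if $Y^*$ commutes with $X$, vanishes on $V_j$ for every inactive $j$, and has nonnegative eigenvalues whose sum is one (respectively, zero).*

*Proof.* Necessity is Corollary 2.3. For sufficiency, put $X_t=X+\sqrt{-1}\,tY^*$, with $t>0$. On an inactive $V_j$, this agrees with $X$. On an active $V_j$, it equals $\mu_jI+\sqrt{-1}\,tY^*$, so its eigenvalues there are $\mu_j+\sqrt{-1}\,t\beta$, with $\beta\ge0$ an eigenvalue of $Y^*$. Hence, for small $t$, each generalized eigenspace of $X_t$ lies in a single $V_j$, and belongs to an active eigenvalue exactly when $j$ is active. On an active $V_j$,
$$Y^*=g(X_t),\qquad g(\zeta)=\frac{\zeta-\mu_j}{\sqrt{-1}\,t}.$$
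Since $g(\mu_j+\sqrt{-1}\,t\beta)=\beta\ge0$ and $\operatorname{Re}g'=0$, we have $Y\in\mathcal K(X_t)$.

If $\operatorname{tr}Y=1$, then $Y\in\hat\partial\alpha(X_t)$ by Theorem 4.2, and so $Y\in\partial\alpha(X)$. If $\operatorname{tr}Y=0$, choose any $Y_t\in\hat\partial\alpha(X_t)$ and put $s_t=t/(1+\|Y_t\|)$. Then $Y_t+Y/s_t\in\hat\partial\alpha(X_t)$ and $s_t(Y_t+Y/s_t)\to Y$ as $t\downarrow0$, so $Y\in\partial^\infty\alpha(X)$. QED

When the active eigenvalues are neither all nonderogatory nor all semisimple, Theorems 4.2 and 5.1 still apply, but we do not determine the whole of $\partial\alpha(X)$. Grundel and Overton [GO14] analyze the simplest matrix with an eigenvalue that is both derogatory and defective.
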